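# Stable Process Regression: On the Posterior Distributions of Infinite Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the large-sample behaviour of Bayesian regression under the stable process prior defined by an infinite network with step or rectified power units. Inputs and hidden weights are uniform on the $d$-sphere, the index $0<\alpha<2$ is arbitrary, and the noise may itself be stable. The learning curve is asymptotic to a constant times an explicit power of the sample size. A polynomial-time predictor attains that constant to any prescribed accuracy, whereas every linear predictor loses a power. For $d\ge2$ the posterior law of the function at a new input is asymptotically Gaussian with a non-random variance, so the whole predictive law can be approximated in polynomial time. For step units and $d=1$ the Gaussian limit fails.

## 1 Introduction

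Suppose that data are generated by

$$f(x)=\lim_{m\to\infty}\frac1{m^{1/\alpha}}\sum_{j=1}^m w_j\varphi(x\cdot u_j)=\int\varphi(x\cdot u)\,M(du),\qquad y_i=f(x_i)+\xi_i,\quad i\le n. \tag{1}$$

The output weights $w_j$ are symmetric $\alpha$-stable, the limit is in distribution, and $M$ is a stable random measure. Neal [1] proposed such priors so that individual hidden units would survive at infinite width. Der and Lee [2] identified the limit and proposed using it, with stable noise, in place of Gaussian process regression. They found that the convenient sub-Gaussian subclass merely reproduces the Gaussian predictive mean. They also observed that stable conditional laws can be skewed or multimodal, so that the full posterior law needs to be understood.

Three questions remain. How accurately does the posterior predict? What shape does it have? Can it be computed without an $n$-dimensional Fourier inversion?

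Much of the later work concerns the prior and its deep versions [3], [4]. The closest work on the posterior is by Loría and Bhadra [5], who give a conditionally Gaussian representation and a Metropolis–Hastings sampler; we know of no bound on its mixing time. For Lévy processes on the line, message passing computes the posterior mean [6]. Rates up to logarithmic factors are known for tempered posteriors of finite heavy-tailed networks with $n$-dependent priors [7], [8]. These results give neither the exact learning curve of (1) nor its limiting predictive law.

We answer all three questions for uniform inputs and hidden weights on the sphere, and activations $t_+^k$. Put

$$\gamma=\frac{\alpha d}{\alpha(2k+1)+2d}<\frac\alpha2 .$$

The optimal squared error is asymptotic to $v\sigma^2$, where $\sigma^2$ is an explicit multiple of $n^{\gamma-1}$ and $v\in(0,\infty)$ depends only on $\alpha,d,k$ (Theorem 3). A polynomial-time predictor comes arbitrarily close to it (Proposition 1). Our main result, Theorem 4, states that for $d\ge2$

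$$\text{the posterior law of }\ \frac{f(x)-\text{its posterior median}}{\sigma\sqrt v}\ \text{ tends to }N(0,1). \tag{2}$$

The reason is that the problem is local in the space of *hidden weights*. The error at $x$ collects nearly independent contributions from all along the great sphere $x\cdot u=0$, which is a finite set only when $d=1$.

Several ideas are borrowed. El Alaoui and Montanari [9] proved that local estimators are optimal on amenable graphs, for almost every level of added side information. Certifying an estimator by integrating its error curve is the area argument of [10], [11], and the link between cumulative prediction loss and information is classical [12]. The predictor combines ridgelet analysis [13], soft thresholding [14], medians of means and Le Cam's one-step correction.

Section 2 identifies the local limit problem. Section 3 constructs the predictor, proves it optimal, and deduces (2).

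## 2 Local Limits

Fix integers $d\ge1$ and $k\ge0$, and $0<\alpha<2$. Let $\mu$ be the uniform probability on $S^d\subset\mathbb R^{d+1}$ and $\omega$ the area of $S^d$. Norms and kernels on the sphere refer to $L^2(\mu)$. We assume the following in (1).

- $Ee^{iM(G)}=\exp(-\int|G|^\alpha d\mu)$, where $M(G)=\int G\,dM$.
- $\varphi$ is a nonzero multiple of $t_+^k$ plus a polynomial, with $t_+^0=1_{t>0}$. This includes the sign and ReLU activations.
- The inputs $x_i$ and the test input $x$ have law $\mu$. They, $M$ and the $\xi_i$ are independent.
- The $\xi_i$ have a common even positive density $p$ whose score $\ell=-p'/p$ has bounded first and second derivatives. Also $J=E\ell(\xi)^2<\infty$, and $E|\xi|^\kappa<\infty$ for some $\kappa>0$.

Every symmetric stable noise law qualifies, including the Gaussian. Since $E\ell(\xi)=0$ and $E\ell'(\xi)=J$, we have

$$E\ell(\xi+\delta)=J\delta+O(|\delta|\wedge\delta^2),\qquad \mathrm{KL}\big(p(\cdot-\delta)\,\|\,p\big)=\tfrac12J\delta^2+O(\delta^2\wedge|\delta|^3). \tag{3}$$

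Write $D_n$ for the data. The measure $M$ is a Poisson sum of atoms with independent signs and square-summable sizes [15]. The functions $u\mapsto\varphi(x\cdot u)$ have uniformly polynomial covering numbers, so Dudley's bound, applied to the signs, gives $\|f\|_\infty<\infty$ almost surely.

Because $f$ has infinite variance, mean-square statements are made under

$$P_B=P(\,\cdot\mid\Omega_B),\qquad\Omega_B=\{\|f\|_\infty\le B\},\qquad \|X\|_B^2=E_B\|X\|^2 .$$

Here $B$ is any constant with $P(\Omega_B)\ge7/8$. The predictor and the constants $c,C$ do not depend on $B$, and Theorem 4 concerns the unconditioned prior.

Both $P$ and $P_B$ are rotation invariant. Hence any random function built equivariantly from $M$ and the data satisfies

$$E_BX(u)^2=\|X\|_B^2\quad\text{for almost every }u. \tag{4}$$

### 2.1 Passing to the hidden weights

Let $A$ be the operator with kernel $\varphi(x\cdot u)$. It multiplies spherical harmonics of degree $l$ by a number $\lambda_l$. Call $l$ *active* if $l\equiv k+1\pmod2$, and let $\Pi$ be the projection onto active degrees. For large $l$, by [16, App. D], $\lambda_l$ vanishes if $l$ is inactive, and otherwise

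$$\lambda_l=\mathrm{const}\cdot(-1)^{\lfloor l/2\rfloor}\frac{\Gamma((l-k)/2)}{\Gamma((l+k+d+1)/2)},\qquad|\lambda_l|\sim al^{-s},\quad s=k+\tfrac{d+1}2,\quad a>0 .$$

Let $U$ multiply degree $l$ by $\pm(-1)^{\lfloor l/2\rfloor}$, with the overall sign chosen to make $UA$ positive on large active degrees. Then $U$ is an isometry and $U^2=I$. Estimating $f$ is therefore the same as estimating

$$F=Uf,\qquad\text{for which }\ \langle F,G\rangle=M(UAG).$$

Define an effective dimension $N$, a length $h$ and an error scale $\sigma$ by

$$N=\big(a^2(\omega/2)^{2s/d}Jn\big)^\gamma,\qquad h^d=\frac{\omega}{2N},\qquad\sigma^2=\frac N{Jn}. \tag{5}$$

These choices give $\sigma=ah^sN^{1-1/\alpha}$. We also put $\nu=\alpha(k+\frac12)$.

Let $Z_l(x\cdot u)$ be the kernel of the projection onto degree $l$. Write $\eta(h\Lambda)$ for the operator multiplying degree $l$ by $\eta(hl)$.

**Theorem 1.** Narcowich–Petrushev–Ward [17]; Mehler–Heine [18, Thm. 8.1.1]. *Let $\eta$ be smooth with compact support in $(0,\infty)$, and let $0<h\le1$.*

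*(a) At geodesic distance $hr$, the kernel of $\eta(h\Lambda)$ is bounded by $C_qh^{-d}(1+r)^{-q}$ for every $q$. The constant depends on $\eta$ only through its support and bounds on finitely many derivatives.*

*(b) As $h\to0$, $h^{d-1}Z_l(\cos hr)$ differs by $o(1)$ from a continuous function of $(hl,r)$, uniformly on compact subsets of $(0,\infty)\times[0,\infty)$. At distance $h|z|$, the kernel in (a) times $h^d/\omega$ tends to the inverse Fourier transform of $\eta(|\cdot|)$ at $z\in\mathbb R^d$.*

Let $\mathcal S$ be the real Schwartz functions on $\mathbb R^d$ whose Fourier transforms have compact support avoiding $0$. A *chart* at $u$ is a map $\chi(z)=\exp_u(hOz)$, $|z|<\pi/(2h)$, where $O$ is an orthonormal tangent frame. On the antipodal pairs $\pm\chi(z)$, the measure $\mu$ becomes $N^{-1}dz$ times a factor that is at most $1$ and tends to $1$.

A sequence $G=G_n$ *lifts* $g\in\mathcal S$ in the chart $\chi$ if it contains only active degrees of order $1/h$, and

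$$N^{-1/2}G(\chi(z))\to g(z),\qquad N^{-1/2}|G(\chi(z))|\le C_q(1+|z|)^{-q}\quad\text{for all }q .$$

**Lemma 1.** *Every $g\in\mathcal S$ has a lift. If $G$ lifts $g$, then $UAG/(ah^s)$ lifts $(-\Delta)^{-s/2}g$.*

*Proof.* Extend $\sqrt N\,g\circ\chi^{-1}$ to the sphere with parity $(-1)^{k+1}$, and apply $\eta(h\Lambda)$ with $\eta(|\cdot|)=1$ on the support of $\hat g$. Theorem 1(a) gives the decay. Part (b) and dominated convergence give the limit.

For the second claim, take $\eta$ equal to $1$ also on the rescaled degrees of $G$. On $G$, the operator $UA/(ah^s)$ acts as $\eta_h(h\Lambda)$, where $\eta_h(r)\to\eta(r)r^{-s}$ with all derivatives, by the formula for $\lambda_l$. The same argument applies. ∎

We fix lifts in one chart and carry them to all other charts by rotation.

### 2.2 The flat problem

Let $M^\circ$ be standard symmetric $\alpha$-stable noise on $\mathbb R^d$, and $W$ an independent Gaussian white noise. For $g\in\mathcal S$ and $t>0$ put

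$$\theta(g)=M^\circ\big((-\Delta)^{-s/2}g\big),\qquad Y_t(g)=\sqrt t\,\theta(g)+W(g).$$

The least mean-square error in estimating $\theta(g)$ from the whole field $Y_t$ is

$$q_t(g)=t^{-1}E\big(W(g)-E[W(g)\mid Y_t]\big)^2 .$$

This quadratic form is translation invariant and bounded on $L^2(\mathbb R^d)$. Hence $q_t(g)=(2\pi)^{-d}\int\varrho_t|\hat g|^2$ with $0\le\varrho_t\le1/t$. Define

$$v(t)=(2\pi)^{-d}\int\varrho_t,\qquad v=v(1). \tag{6}$$

We use Meyer's orthonormal wavelet basis [19]. Its elements lie in $\mathcal S$, and its mother wavelets satisfy $\sum_{j,e}|\hat g^e(2^{-j}\cdot)|^2=1$. If $g_j^e$ is a wavelet of level $j$ and type $e$, it follows that

$$v_K(t):=\sum_{|j|\le K}\sum_e2^{jd}q_t(g_j^e)\ \uparrow\ v(t)\qquad(K\to\infty).$$

We also need two elementary bounds. For the soft threshold $S_t(y)=\operatorname{sgn}(y)(|y|-t)_+$, and $X$ symmetric stable with spread $\tau$,

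$$|S_t(X+e)-X|\le(|X|\wedge2t)+(|e|-t)_+,\qquad E(X^2\wedge4t^2)\le C\tau^\alpha t^{2-\alpha}. \tag{7}$$

**Lemma 2.** *$v<\infty$, and $v(t)=vt^{\gamma-1}$.*

*Proof.* Put $g_\rho=\rho^{-d/2}g(\cdot/\rho)$. Jointly in $g$, the pair $(\theta(g_\rho),W(g_\rho))$ has the law of $(\rho^{d/(2\gamma)}\theta(g),W(g))$. With $t=\rho^{d/\gamma}$ this gives $tq_t(g)=q_1(g_\rho)$. Thus $\varrho_t=t^{-1}\varrho_1(\cdot/\rho)$, which proves the scaling.

The levels $j\le0$ contribute a convergent geometric series to $v$. For $j\ge1$, $\theta(g_j^e)$ has spread $C2^{-j(\nu+d)/\alpha}$. Thresholding $Y_1(g^e_j)$ at $\sqrt{2(d+1)j}$ and using (7) gives $2^{jd}q_1(g_j^e)\le C(j2^{-j\nu}+2^{-j})$, which is summable. ∎

Below, $I(\cdot\,;\cdot)$ denotes mutual information.

**Theorem 2.** Guo–Shamai–Verdú [20]. *If $E|X|^2<\infty$ and $Z$ is an independent standard Gaussian vector, then*

$$I(X;\sqrt tX+Z)=\tfrac12\int_0^tE\big|X-E[X\mid\sqrt rX+Z]\big|^2dr\ \le\ \tfrac t2E|X-EX|^2 .$$

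Let $Q=[0,L]^d$, and let $\mathcal W$ be the finite set of wavelets of levels $|j|\le K$ whose base points lie in $Q$. Put $I_{K,L}(t)=I\big(M^\circ|_Q;(Y_t(g))_{g\in\mathcal W}\big)$.

**Lemma 3.** $\displaystyle\liminf_{L\to\infty}L^{-d}I_{K,L}(t)\ge\tfrac12\int_0^tv_K(r)\,dr$.

*Proof.* Apply Theorem 2 to $X=(\theta(g))_{g\in\mathcal W}$ conditionally on $|X|\le R$, and let $R\to\infty$ using Fatou's lemma. Observing all of $Y_r$ can only reduce the error, so

$$I\big(M^\circ;(Y_t(g))_{g\in\mathcal W}\big)\ge\tfrac12\int_0^t\sum_{g\in\mathcal W}q_r(g)\,dr=(1+o(1))\frac{L^d}2\int_0^tv_K .$$

By the chain rule and the independence of the $W(g)$, the left side exceeds $I_{K,L}(t)$ by at most

$$\sum_{g\in\mathcal W}I\big(X_g;\sqrt tX_g+W(g)\big),\qquad X_g=M^\circ\big(1_{Q^c}(-\Delta)^{-s/2}g\big).$$

Each term is at most the entropy of the integer nearest $X_g$, plus $\frac t2E(X_g^2\wedge1)$. These bounds are uniformly bounded, and tend to zero with the spread of $X_g$. That spread tends to zero uniformly over wavelets based at distance at least $\sqrt L$ from $\partial Q$. These are all but $o(L^d)$ of the wavelets. ∎

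## 3 Prediction with Stable Processes

### 3.1 A polynomial-time predictor

Degrees far below $1/h$ will be estimated by averaging, and degrees far above $1/h$ by thresholding. Between them we use a local filter taken from the flat problem.

Fix a smooth $\eta$ supported in $[\frac12,2]$ with $\sum_{i\in\mathbb Z}\eta(2^{-i}r)^2=1$ for $r>0$. Put

$$\Delta_i=\eta(2^{-i}h\Lambda),\qquad H_j=\sum_{i>j}\Delta_i^2,\qquad [y]_T=\max(-T,\min(y,T)).$$

Suppose we have an estimate $f_0$, a function $\psi$ with $|\psi|\le T$ where $T\ge1$, and $m\ge\lfloor n/\log n\rfloor$ fresh observations. Define the bias function $\beta$ by

$$E_\xi\,\psi(\xi+f-f_0)=f-f_0+\beta .$$

Let $R$ be a finite-rank multiplier, and $\mathcal K$ the kernel of $RU$. The *empirical estimate* of $RF(u)$ is $RUf_0(u)$ plus the average of $\psi(y_r-f_0(x_r))\mathcal K(x_r,u)$ over the fresh observations. Given $f$ and $f_0$, its mean is $R(F+U\beta)(u)$. We use it in two ways.

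*Low degrees.* For $2^j\ge h$, estimate $(I-H_j)F$ by its empirical estimate.

*High degrees.* For $j\ge0$, estimate $H_jF$ as follows. For each $i$ with $j<i\le(2/\nu)\log_2n$, split the fresh observations into $n_i=2(d+1)i+1$ equal groups. Each group gives an empirical estimate of $\Delta_iF(u)$ with variance at most $\varsigma_i^2:=CT^22^{id}Nn_i/m$. Take their pointwise median, apply $S_{4\varsigma_i}$, apply $\Delta_i$, and sum over $i$.

**Lemma 4.** *With $\vartheta=2^{jd}N/m$, the low-degree error is $(I-H_j)U\beta+Ue$, where*

$$\|e\|_B^2\le CT^2\vartheta,\qquad E_B\int e^4d\mu\le CT^4(\vartheta^2+\vartheta^3).$$

*The high-degree error has $\|\cdot\|_B$-norm at most $\|\beta\|_B+C2^{-cj}T\sigma\sqrt{n/m}+o(\sigma)$.*

*Proof.* The kernel of $I-H_j$ has supremum and squared norm at most $C2^{jd}N$. The first claim follows by taking moments of a centred i.i.d. average.

For the second, Theorem 1(a) shows that $\Delta_iF(u)$ is symmetric stable under $P$, with spread at most $C\sigma2^{-i(s-d+d/\alpha)}$. Put $\Theta=T^2\sigma^2n/m$. Then (7) gives

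$$E_B\big(\Delta_iF(u)^2\wedge64\varsigma_i^2\big)\le C2^{-i\nu}n_i\Theta .$$

Let $e_i$ be the deviation of the median from $\Delta_i(F+U\beta)(u)$. Chebyshev's inequality in each group gives $P_B(|e_i|>t\varsigma_i)\le(2/t)^{n_i}$. Therefore

$$E_B(|e_i|-4\varsigma_i)_+^2\le C\varsigma_i^22^{-n_i}\le C2^{-i}\Theta .$$

Since $S_t$ is 1-Lipschitz, the bias adds at most $|\Delta_iU\beta(u)|$ to the error bound in (7). Now sum over levels, using $\sum\|\Delta_iX\|^2\le\|X\|^2$ and $\|\sum\Delta_iX_i\|^2\le\sum\|X_i\|^2$.

On $\Omega_B$ we have $|\Delta_iF|\le CB(2^{id}N)^{1/2}$, so (7) gives $\|\Delta_iF\|_B^2=O(N2^{-i\nu})$. The omitted levels thus contribute $O(N/n^2)=o(\sigma^2)$. ∎

Heavy-tailed noise calls for a preliminary estimate around which the score can be linearised.

**Lemma 5.** *A bounded number of these steps, using $O(n/\log n)$ observations, gives an equivariant estimate $\tilde f$ with $|\tilde f|\le\log n$ such that $\delta=f-\tilde f$ satisfies*

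$$E_B\int(\delta^2\wedge\delta^4)\,d\mu=o(\sigma^2). \tag{8}$$

*In particular, $\|\delta\|_B\to0$.*

*Proof.* Use $m=\lfloor n/\log n\rfloor$ and $\psi=[\,\cdot\,]_T$, with $T\ge4\log n$ and $|f_0|\le\log n$. Take $n$ so large that $B\le\log n$. For $|t|\le2\log n$, the odd function $t\mapsto E\psi(\xi+t)$ has derivative in $[1-CT^{-\kappa},1]$. Hence $|\beta|\le CT^{-\kappa}|f-f_0|$.

Add the low- and high-degree estimates, apply $U$, and clip at $\log n$. By Lemma 4 the new error is pointwise at most $|e|+|r|$, where

$$\|r\|_B\le CT^{-\kappa}\|f-f_0\|_B+C2^{-cj}T\sigma\sqrt{\log n}+o(\sigma).$$

Fix a small $c_0>0$. Starting from $f_0=0$, perform $\lceil1/(c_0\kappa)\rceil$ steps with $j=0$ and $T=n^{c_0}$. For large $n$ the error then has norm at most $n^{2c_0}\sigma$.

Perform one more step with $T=n^{3c_0/\kappa}$ and the least $j$ such that $2^{cj}\ge Tn^{c_0}$. Now $\|r\|_B=o(\sigma)$ and $E_B\int e^4\le n^{Cc_0}\sigma^4$, with $C$ independent of $c_0$. The latter is $o(\sigma^2)$ if $c_0$ is small. Finally, $\delta^2\wedge\delta^4\le16e^4+4r^2$. ∎

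Let $n'\sim n$ be the number of unused observations; the sums below run over them. For $g\in\mathcal S$ with lift $G$ in a chart $\chi$, define the statistic

$$Y^\chi(g)=\sqrt{Jn}\,\Big(\langle\tilde f,UG\rangle+\frac1{Jn'}\sum_r\ell\big(y_r-\tilde f(x_r)\big)\,UG(x_r)\Big).$$

Its signal and noise parts are

$$\theta^\chi(g)=\sqrt{Jn}\,\langle F,G\rangle,\qquad W^\chi(g)=\frac{\sqrt{Jn}}{Jn'}\sum_r\ell(\xi_r)\,UG(x_r).$$

For a box $R\subset\mathbb R^d$ put $M^\chi(R)=N^{1/\alpha}\big(M(\chi R)+(-1)^{k+1}M(-\chi R)\big)$.

**Lemma 6.** *Under $P_B$ the following hold.*

*(a) $Y^\chi(g)-\theta^\chi(g)-W^\chi(g)\to0$ in mean square, and $E_BW^\chi(g)^2\to\int g^2$.*

*(b) The finite-dimensional distributions of $(M^\chi,\theta^\chi,W^\chi)$ converge to those of $(M^\circ,\theta,W)$.*

*(c) Two finite families of these variables are asymptotically independent if the distance between their sets of chart centres, with antipodes identified, is $\gg h$.*

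*Proof.* (a) By (3), the difference $\ell(\xi_r+\delta(x_r))-\ell(\xi_r)$ has conditional mean $J(\delta+\beta)(x_r)$, with $|\beta|\le C(|\delta|\wedge\delta^2)$. By (8), $\|\beta\|_B=o(\sigma)$. By (4) and Minkowski's inequality, the bias $\sqrt{Jn}\langle U\beta,G\rangle$ has root mean square at most

$$\sqrt{Jn}\,\|\beta\|_B\int|G|\,d\mu\le C\|\beta\|_B/\sigma\to0.$$

The difference is also bounded by $C|\delta(x_r)|$. Its centred part therefore contributes variance at most $CE_B\int\delta^2(UG)^2=C\|\delta\|_B^2\|G\|^2\to0$, again by (4). Finally, $\|G\|^2\to\int g^2$.

(b) The variables $W^\chi$ are independent of $M$. Since $UG$ has degree $O(1/h)$, we have $\|UG\|_\infty=O(\sqrt N)=o(\sqrt n)$, and Lindeberg's theorem applies to them.

By (5), $\theta^\chi(g)=N^{1/\alpha}M\big(UAG/(ah^s\sqrt N)\big)$. Lemma 1 and dominated convergence give convergence of the joint characteristic function of $(M^\chi,\theta^\chi)$ under $P$.

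Conditioning on $\Omega_B$ does not change the limit. Up to $o_P(1)$, these variables depend only on $M$ in antipodal caps of radius $r_nh$, for any $r_n\to\infty$ with $r_nh\to0$. The indicator of $\Omega_B$ is an $L^1$ limit of bounded continuous functions of finitely many values of $M$. Deleting the caps changes those values by $o_P(1)$, and makes them independent of $M$ on the caps.

(c) For $r_n$ growing slowly enough, the caps of the two families are disjoint, and the same argument applies. The cross-covariances of the $W^\chi$ tend to zero by the decay of the lifts. ∎

**Proposition 1.** *For every $\varepsilon>0$ there is a predictor $\hat f$ with*

$$\limsup_{n\to\infty}\sigma^{-2}\|f-\hat f\|_B^2\le v+\varepsilon .$$

*It can be evaluated in $O_\varepsilon(n^C)$ operations¹, where $C$ depends only on $d,k,\alpha,\kappa$.*

*Proof.* Put $P_K=(H_{-K}-H_K)\Pi$. For large $n$,

$$F=(I-H_{-K})F+P_KF+H_KF .$$

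Estimate the two outer terms from the unused observations, with $f_0=\tilde f$ and $\psi=\tanh/E\tanh'(\xi)$. Then $|\beta|\le C(|\delta|\wedge\delta^2)$. By (8) and Lemma 4, their total error has norm at most

$$\big(C2^{-cK}+o(1)\big)\sigma. \tag{9}$$

Let $g_0\in\mathcal S$ have Fourier transform $\sum_{-K<i\le K}\eta(2^{-i}|\cdot|)^2\in[0,1]$, so that $q_1(g_0)\le v$. In a chart at $u$, take as its lift $N^{-1/2}$ times the kernel of $P_K$ at $u$. This is a lift by Theorem 1, and it gives $P_KF(u)=\sigma\theta^\chi(g_0)$.

Approximating $E[W(g_0)\mid Y_1]$ in mean square, choose $g_1,\dots,g_r\in\mathcal S$ and a bounded Lipschitz function $\Psi$ with

$$E\big(W(g_0)-\Psi(Y_1(g_1),\dots,Y_1(g_r))\big)^2\le v+\varepsilon/2 .$$

Choose frames that depend in a Lipschitz way on $u$ within each of two hemispheres. Estimate $P_KF(u)$ by

$$\sigma\big(Y^\chi(g_0)-\Psi(Y^\chi(g_1),\dots,Y^\chi(g_r))\big),$$

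where $\chi$ is the chart at $u$. The normalised error is

$$\zeta^\circ(u)=\theta^\chi(g_0)-Y^\chi(g_0)+\Psi(Y^\chi(g_1),\dots,Y^\chi(g_r)). \tag{10}$$

Its law does not depend on $u$. By Lemma 6, its square is uniformly integrable in $n$, with limiting mean at most $v+\varepsilon/2$.

Let $\hat F$ be the sum of the three estimates, and $\hat f=U\hat F$. For $K=K(\varepsilon)$ large enough, (9) gives the risk bound. We also take $K(\varepsilon)\to\infty$ as $\varepsilon\to0$.

For the running time, note that $\Psi$ and the $g_j$ do not depend on $n$, and by density may be chosen with finite descriptions. All kernels are polynomials of degree $n^{O(1)}$. The construction has a bounded number of stages, each consisting of sums, Lipschitz maps and integrals over the sphere. The integrands are bounded and piecewise Lipschitz, with constants $n^{O(1)}(1+\max_r|\ell(y_r)|)$. Riemann sums of mesh $n^{-O(1)}$ therefore change $\hat f$ by $O(1/n)=o(\sigma)$ in $\|\cdot\|_B$. None of these exponents depends on $\varepsilon$. ∎

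### 3.2 The learning curve

A good predictor limits the information that the data can contain.

**Lemma 7.** *Under $P_B$, $\ I(M;D_n)\le\big(\frac v{2\gamma}+o(1)\big)N$.*

*Proof.* Fix $\rho\in(0,1)$ and put $f'=\tilde f+[\hat f-\tilde f]_\rho$. Where $|\delta|\le\rho$, we have $|f-f'|\le|f-\hat f|\wedge2\rho$. Elsewhere $|f-f'|\le2|\delta|$, and by (8) this region contributes $o(\sigma^2)$ to the squared error.

Use $p(\cdot-f'(x_{n+1}))$ as a predictive density. By (3),

$$I(M;y_{n+1}\mid x_{n+1},D_n)\le E_B\int\mathrm{KL}\big(p(\cdot-f)\,\|\,p(\cdot-f')\big)d\mu\le\big(\tfrac J2+C\rho\big)(v+\varepsilon)\sigma^2+o(\sigma^2).$$

As $\rho$ and $\varepsilon$ are arbitrary, the left side is at most $(v/2+o(1))N/n$. It is finite for every $n$, since $f$ is bounded. Sum over sample sizes, recalling that $N$ is proportional to $n^\gamma$. ∎

By Lemma 2, $v/(2\gamma)=\frac12\int_0^1v(t)\,dt$. This is the information per unit volume that Lemma 3 finds in the local statistics alone. We now show that this equality leaves no room for a better predictor.

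Fix $L$. Choose charts $\chi_1,\dots,\chi_{b_n}$ such that the *blocks*

$$Q_b=\chi_b(Q)\cup-\chi_b(Q)$$

are disjoint and cover all but $o(1)$ of the sphere. To do so, cut a hemisphere into regular cells of diameter about $\sqrt h$, and pack each cell with slightly separated cubes. Then $b_n\sim N/L^d$.

Let $M_b$ be the restriction of $M$ to $Q_b$. Let $\mathcal F_b$ be generated by $D_n,M_1,\dots,M_b$, and put

$$\zeta=\big(F-E_B[F\mid D_n]\big)/\sigma .$$

**Theorem 3.** *For every $d\ge1$, the constant $v$ in (6) is positive, and the optimal risk satisfies*

$$\big\|f-E_B[f\mid D_n]\big\|_B^2=(v+o(1))\sigma^2 .$$

*Moreover, revealing the earlier blocks gives no first-order improvement:*

$$\lim_{L\to\infty}\limsup_{n\to\infty}\sum_b\int_{Q_b}E_B\big(E_B[\zeta(u)\mid\mathcal F_{b-1}]\big)^2d\mu(u)=0. \tag{11}$$

*Proof.* We work under $P_B$. Proposition 1 gives $\limsup\|\zeta\|_B^2\le v$.

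The $M_b$ are independent under $P$, so

$$\sum_bI(M_b;M_1,\dots,M_{b-1})\le\mathrm{KL}(P_B\|P)\le\log\tfrac87 .$$

The chain rule and Lemma 7 then give

$$\sum_bI(M_b;\mathcal F_{b-1})\le\Big(\frac v{2\gamma}+o(1)\Big)N. \tag{12}$$

Let $\theta_b$ and $Y_b$ be the vectors of $\theta^{\chi_b}(g)$ and $Y^{\chi_b}(g)$, $g\in\mathcal W$. For $\tau\ge0$ introduce an auxiliary observation $Y_b'=\sqrt\tau\theta_b+Z$, with $Z$ an independent standard Gaussian vector. By Lemma 6,

$$\Big(M^{\chi_b}|_Q,\ \frac{Y_b+\sqrt\tau\,Y_b'}{\sqrt{1+\tau}}\Big)\ \Longrightarrow\ \big(M^\circ|_Q,\ (Y_{1+\tau}(g))_{g\in\mathcal W}\big)$$

in finite-dimensional distributions. Mutual information is lower semicontinuous under this convergence, and $Y_b$ is a function of the data. Using Theorem 2 conditionally on $\mathcal F_{b-1}$, we obtain

$$I_{K,L}(1+\tau)-o(1)\le I(M_b;\mathcal F_{b-1},Y_b')\le I(M_b;\mathcal F_{b-1})+\frac\tau2e_b, \tag{13}$$

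where $e_b=E_B|\theta_b-E_B[\theta_b\mid\mathcal F_{b-1}]|^2$. The $o(1)$ is the same for all $b$, by rotation invariance.

Taking $\tau=0$ and summing, (12) gives $L^{-d}I_{K,L}(1)\le v/(2\gamma)$. The left side is positive, because $Y_1(g)$ is not independent of $M^\circ|_Q$. Hence $v>0$.

Next put $\zeta_b=\zeta-E_B[\zeta\mid\mathcal F_{b-1}]$. Then $e_b=N\sum_GE_B\langle\zeta_b,G\rangle^2$, where $G$ runs over the lifts of $\mathcal W$ in $\chi_b$. By (4), $E_B\zeta_b(u)^2\le v+o(1)$.

The part of $\sqrt N\langle\zeta_b,G\rangle$ coming from outside $Q_b$ therefore has root mean square at most $\sqrt v\int_{Q^c}|g|+o(1)$. For fixed $K$, $\sum_{g\in\mathcal W}(\int_{Q^c}|g|)^2=o(L^d)$. For the part inside $Q_b$ we use Bessel's inequality, since the Gram matrix of the lifts tends to the identity. Together these give

$$e_b\le N\int_{Q_b}E_B\zeta_b^2\,d\mu+\epsilon_LL^d+o(1),$$

where $\epsilon_L\to0$ as $L\to\infty$ with $K$ fixed.

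Let $v_*=\liminf_L\liminf_n\sum_b\int_{Q_b}E_B\zeta_b^2\,d\mu$. Sum (13) over $b$, divide by $N$, and use (12). Letting $n$, $L$ and $K$ tend to infinity in that order, Lemmas 2 and 3 give

$$\frac v{2\gamma}(1+\tau)^\gamma\le\frac v{2\gamma}+\frac\tau2v_* .$$

As $\tau\downarrow0$ this yields $v_*\ge v$. Finally,

$$E_B\zeta(u)^2=E_B\zeta_b(u)^2+E_B\big(E_B[\zeta(u)\mid\mathcal F_{b-1}]\big)^2 .$$

Integrating over the blocks and using $\limsup\|\zeta\|_B^2\le v$ proves both assertions. ∎

*Remark:* The noise law enters the learning curve only through its Fisher information $J$. In particular, matching the index of the noise to that of the prior plays no special role.

### 3.3 The predictive law

The normalised error in input space is $U\zeta$. Equation (11) says that the pieces of $\zeta$ on the blocks are nearly martingale differences. The next lemma supplies the Lindeberg condition, and is the only place where $d\ge2$ is used.

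**Lemma 8.** *Let $d\ge2$ and fix $K,L$. Let $\mathcal K$ be the kernel of $UP_K$, and put $\pi_b(x)=\big(\int_{Q_b}|\mathcal K(x,u)|\,d\mu(u)\big)^2$. Uniformly in $x$, $\sum_b\pi_b(x)=O(1)$ and $\max_b\pi_b(x)\to0$.*

*Proof.* We have $\int\mathcal K(x,u)^2d\mu(u)=O(N)$ and $\pi_b\le L^dN^{-1}\int_{Q_b}\mathcal K^2$. This gives the first claim. For the second, fix a large $r$.

If $Q_b$ is at distance at least $rh$ from $\pm x$, rotations fixing $x$ produce at least $cr/L$ disjoint copies of it, because $d\ge2$. Each copy carries the same integral of $\mathcal K^2$. Hence $\pi_b=O(1/r)$.

Otherwise $Q_b$ lies within $(r+CL)h$ of $\pm x$. There $\mathcal K$ is an alternating sum, over active $l$, of the terms $\hat g_0(hl)Z_l(x\cdot u)$, where $\hat g_0$ is read as a radial profile. By Theorem 1(b), consecutive terms cancel up to $o(h^{1-d})$. There are $O(1/h)$ pairs, so $\mathcal K=o(N)$ on $Q_b$, and $\pi_b\to0$. Now let $r\to\infty$. ∎

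Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Let $d\ge2$. Under the unconditioned model (1), the polynomial-time predictor of Proposition 1 satisfies*

$$\limsup_{n\to\infty}E\sup_t\Big|P\big(f(x)\le\hat f(x)+t\sigma\sqrt v\ \big|\ D_n,x\big)-\Phi(t)\Big|\le\sqrt{\varepsilon/v}. \tag{14}$$

*If $\hat f(x)$ is replaced by a posterior median of $f(x)$, the limit is zero.*

*Proof.* We first work under $P_B$. Write $X\approx X'$ if $\|X-X'\|_B$ vanishes when $n\to\infty$, then $L\to\infty$, then $\varepsilon\to0$.

*A martingale approximation.* The posterior mean estimates $(I-P_K)F$ at least as well as the estimate in (9), so $\zeta\approx P_K\zeta$. By Pythagoras' theorem and Theorem 3,

$$\big\|\hat f-E_B[f\mid D_n]\big\|_B^2\le(\varepsilon+o(1))\sigma^2 . \tag{15}$$

With (9), this gives $\zeta\approx\zeta^\circ$. By uniform integrability, we may choose $R=R(\varepsilon)$ so that $\bar\zeta=[\zeta^\circ]_R$ also satisfies $\bar\zeta\approx\zeta$. Define

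$$\zeta^*(u)=E_B[\bar\zeta(u)\mid\mathcal F_b]-E_B[\bar\zeta(u)\mid\mathcal F_{b-1}]\qquad(u\in Q_b),$$

and $\zeta^*=0$ off the blocks.

In (10), everything except $\theta^\chi(g_0)$ is a function of the data. If $u\in Q_b$ is at distance at least $h\sqrt L$ from $\partial Q_b$, the contribution to $\theta^\chi(g_0)$ from outside $Q_b$ has spread tending to zero as $L\to\infty$, by Lemma 1. Since $\bar\zeta$ is bounded, the first term in $\zeta^*$ is $\approx\bar\zeta$. The second is $\approx0$, by (11) and $\bar\zeta\approx\zeta$. Thus $\zeta^*\approx\bar\zeta\approx\zeta$. Put

$$X_b=UP_K(\bar\zeta1_{Q_b}),\qquad X_b^*=UP_K(\zeta^*1_{Q_b}).$$

For each $x$, the $X_b^*(x)$ are martingale differences, bounded by $2R\sqrt{\pi_b(x)}$. Since $UP_K$ is a contraction,

$$\sum_bX_b^*\approx U\zeta,\qquad\sum_b\|X_b-X_b^*\|_B^2\le\|\bar\zeta-\zeta^*\|_B^2,\qquad\sum_b\|X_b\|_B^2\le\|\bar\zeta\|_B^2 . \tag{16}$$

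*The quadratic variation.* Expanding the squares as integrals gives

$$\operatorname{Var}_B\sum_bX_b(x)^2\le\sum_{b,b'}\pi_b(x)\pi_{b'}(x)\,c_{bb'} .$$

Here $c_{bb'}\le R^4$ is the supremum of $|\operatorname{Cov}_B(\bar\zeta(u_1)\bar\zeta(u_2),\bar\zeta(u_3)\bar\zeta(u_4))|$ over $u_1,u_2\in Q_b$ and $u_3,u_4\in Q_{b'}$.

By Lemma 6(c), $c_{bb'}$ is uniformly small for blocks more than $rh$ apart, once $r$ and $n$ are large. For fixed $r$, each block has only $O(1)$ blocks closer than that. Lemma 8 therefore shows that the variance tends to zero, uniformly in $x$.

Consequently, in the same iterated limit, consecutive members of the following list differ by a vanishing amount in $L^1(P_B\otimes\mu)$:

$$\sum X_b^{*2},\qquad\sum X_b^2,\qquad E_B\sum X_b^2,\qquad E_B\sum X_b^{*2}=E_B\Big(\sum X_b^*\Big)^2,\qquad E_B(U\zeta)^2,\qquad v .$$

The second comparison is the variance bound, and the last is (4) with Theorem 3. The others follow from (16) and the Cauchy–Schwarz inequality.

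*The conditional limit.* We use McLeish's product argument [21]. Stop the martingale when its sum of squares first exceeds $v+1$. For the stopped differences $X_b'$, the product $\prod_b(1+itX_b')$ is bounded by a constant $C_t$ for large $n$. Its conditional mean given $D_n$ is $1$. The expansion $e^{iy}=(1+iy)\exp(-y^2/2+O(|y|^3))$ and $\max_b\pi_b\to0$ then give, uniformly in $x$,

$$E_B\Big|E_B\big[e^{it\sum X_b^*(x)}\mid D_n\big]-e^{-vt^2/2}\Big|\le C_tE_B\Big|\sum X_b^*(x)^2-v\Big|+o(1).$$

Integrate over $x$ and use (16). Since $U\zeta$ depends on neither $L$ nor $\varepsilon$, its conditional characteristic function given $(D_n,x)$ tends in probability to $e^{-vt^2/2}$, for each $t$. Its conditional law therefore tends to $N(0,v)$ in Kolmogorov distance, in probability.

Shifting a standard normal law by $z$ moves it by at most $|z|$ in that distance. So (15) gives (14) under $P_B$.

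*Removing the conditioning.* The posterior under $P$ is a mixture in which the posterior under $P_B$ has weight $P(\Omega_B\mid D_n)$. Hence the expectation in (14) is at most its value under $P_B$ plus $P(\Omega_B^c)$. Let $B\to\infty$.

Finally, if a law is within a small Kolmogorov distance $\rho$ of $N(0,1)$, its medians are $O(\rho)$. Letting $\varepsilon\to0$ gives the last assertion. ∎

#### 3.3.1 Example: Step-function priors

Take the units $\operatorname{sgn}(u_0+u\cdot z)$, $z\in\mathbb R^d$, with independent standard Gaussian weights, as in [1], [2], [5]. Normalising $(u_0,u)$ and $(1,z)$ gives (1) with $k=0$. Uniform inputs on the sphere correspond to standard multivariate Cauchy inputs $z$.² For $d=1$ this is the locally Lévy process of Der and Lee, and there the restriction on $d$ cannot be dropped.

**Proposition 2.** *Let $d=1$ and $\varphi=\operatorname{sgn}$. For every predictor $f'$ and every $t\ge1$,*

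$$\liminf_{n\to\infty}P\big(|f(x)-f'(x)|>t\sigma\big)\ge ct^{-2-\alpha}.$$

*In particular, (2) fails.*

*Proof.* Here $\sigma\asymp h^{1/\alpha}$ and $n\sigma^2h\asymp1$. Fix $x$, and take an arc of length $h/t^2$ centred at a point orthogonal to $x$. Consider the event that $M$ has exactly one atom in this arc with weight in $[2t\sigma,4t\sigma]$. Its probability is of order $ht^{-2}(t\sigma)^{-\alpha}\asymp t^{-2-\alpha}$.

Reflecting that atom about the centre of the arc is a measure-preserving involution of the event. It changes $f(x)$ by at least $4t\sigma$. It changes $f$ by at most $8t\sigma$, and only on a set of measure $O(h/t^2)$.

By (3), the two laws of the data then have divergence $O(n\sigma^2h)=O(1)$. Le Cam's two-point bound shows that the two probabilities of an error exceeding $t\sigma$ have a sum bounded below. Integrate over the event. ∎

### 3.4 Comparison with Gaussian process regression

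The limit in Theorem 4 is Gaussian, but it is not the output of Gaussian process regression with a fixed kernel. The following argument adapts the bound of Opper and Vivarelli [22].

**Proposition 3.** *Every predictor $f'$ that is linear in $y_1,\dots,y_n$, with coefficients depending arbitrarily on the inputs, satisfies $\|f-f'\|_B^2\ge cn^{d/(2s)-1}$ for large $n$. Here $d/(2s)>\gamma$.*

*Proof.* Under $P_B$, $f$ is centred and its covariance operator multiplies degree $l$ by some $c_l$. An atom of weight $w$ contributes a term of norm $|w\lambda_l|\sqrt{Z_l(1)}$ to the degree-$l$ part of $f$.

With probability at least $\frac12$, the largest atom has $|w|\ge c$. By symmetry of its sign, the whole degree-$l$ part then has at least the norm of that term with conditional probability at least $\frac12$. Since $P(\Omega_B)\ge\frac78$, it follows that $c_l\ge c\lambda_l^2$.

Let $e(x)\in\mathbb R^m$ list orthonormal harmonics of active degrees between $n^{1/(2s)}$ and $2n^{1/(2s)}$. Then $m\asymp n^{d/(2s)}$, and the corresponding coefficients of $f$ have covariance $\Sigma\ge(c/n)I$.

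The other components of $f$ are uncorrelated with these. Deleting them, and replacing the noise variance by $\varsigma^2=1\wedge E\xi^2$, can only lower the linear risk for these coefficients. That risk is therefore at least

$$E\operatorname{tr}\Big(\Sigma^{-1}+\varsigma^{-2}\sum_ie(x_i)e(x_i)^{T}\Big)^{-1}\ge\frac{m^2}{\operatorname{tr}\Sigma^{-1}+nm/\varsigma^2}\ge\frac{cm}n.\qquad∎$$

For step units with Cauchy weights in the plane, the optimal squared error is of order $n^{-3/5}$, while no linear predictor does better than $n^{-1/3}$. As $d$ grows, the first exponent stays above $1/2$ and the second tends to zero.

In dimension two and above, then, stable process regression keeps two conveniences of the Gaussian method: normal error bars that do not depend on the observed values, and polynomial-time computation. Its gain lies in a nonlinear predictive centre. These conclusions concern data drawn from the model, one hidden layer, a single test input, and uniform inputs and hidden weights in fixed dimension. The constant $v$ and the filter $\Psi$ are determined by the flat problem, but we have no closed form for them, and we have not tried to make the degree of the polynomial running time small.

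## Footnotes

¹ We count real arithmetic operations, and evaluations of elementary functions and of the score $\ell$. The model parameters are known.

² Cauchy inputs give the uniform law on a hemisphere. Since $f$ is odd and the noise is symmetric, this is equivalent to sampling the whole sphere.
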